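# A short proof of the limit theorems for a high dimensional randomization test

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Xu (2019) found the limit of the critical value of a sign-flip test for a high dimensional mean vector, without assuming that the observations are symmetric. We give a short proof of their theorem. An observation with a constant coordinate appended, stacked twice with two independent random signs, is a centered vector with uncorrelated halves. One Lindeberg replacement on these vectors gives the randomization distribution, with no analysis conditional on the data. The same replacement gives their results on the test statistic and the power. We assume independent and identically distributed observations whose standardized linear combinations have uniformly bounded fourth moments, which is weaker than the original moment condition. The original condition on spiked eigenvalues is used only to identify the limit law.

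*Keywords:* High dimension, Hoeffding's condition, Lindeberg replacement, Randomization test

## 1. Introduction

Let $X_1,\ldots,X_n$ be independent and identically distributed (iid) observations in $\mathbb R^p$ with mean $\mu$ and covariance matrix $\Sigma$, where $p$ may be far larger than $n$. The hypotheses of interest are

$$H_0:\mu=0_p\quad\text{versus}\quad H_1:\mu\ne0_p. \tag{1}$$

The tests of Bai and Saranadasa (1996) and Chen and Qin (2010) use a normal approximation, which fails when a few eigenvalues of $\Sigma$ dominate (Katayama et al., 2013). Wang and Xu (2019) calibrated the test by flipping the signs of the observations. Their main result, Theorem 2 below, gives the limit of the resulting critical value under a fourth moment model with finitely many spiked eigenvalues.

The original proof works conditionally on the data. It develops a martingale central limit theorem for Rademacher quadratic forms, separates the spiked directions from the others, and estimates five random sums to verify the conditions of that theorem. It then passes to almost surely convergent subsequences and treats the terms containing $\mu$ separately. A second martingale argument handles the statistic itself.

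Later work on related tests uses Lindeberg's method. The closest is Wang and Xu (2022), who proved a universality theorem for generalized quadratic forms and justified a two sample test under arbitrary covariances. They still study the randomized statistic given the data, including the consistency of its conditional variance. For spatial signs, Zhao and Feng (2026) replace the Rademacher variables by normal ones given the data. This leaves a quadratic form with a random coefficient matrix, whose limit must then be found. Feng and Wang (2026) likewise need estimates for a random coefficient matrix.

In this paper we remove the conditional analysis. We show that a linear combination of two independently randomized statistics is an ordinary quadratic U-statistic in centered iid vectors of dimension about twice as large. The unconditional Gaussian approximation therefore already contains the theorem on randomization. The mean enters as one more column of the loading matrix, so both cases of Theorem 2 follow at once. No martingale theorem or estimate of a random matrix is used, and the eigenvalues of $\Sigma$ are examined only for an explicit Gaussian quadratic form.

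The two ingredients are classical. The use of two independent randomizations is due to Hoeffding (1952). For a sample mean of fixed dimension it is routinely combined with the fact that two sign-flipped copies are uncorrelated (Lehmann and Romano, 2005, Section 15.2). The replacement method is due to Lindeberg (1922); see also Rotar' (1979) and Chatterjee (2006). Gaussian approximations like our Lemma 1 appear in Xu et al. (2014), Wang and Xu (2022), Huang et al. (2023) and Zhao and Feng (2026). Our contribution is the reduction of the whole theorem to one such approximation, which we prove in full.

Section 2 recalls the test and Section 3 states the results. Section 4 contains a closing comment. All proofs are in the Appendices.

## 2. Test Procedure

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, so that $\|\Sigma\|^2=\operatorname{tr}(\Sigma^2)$. Put $N=n(n-1)/2$. The test statistic is

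$$T(X_1,\ldots,X_n)=\sum_{j<i}X_i^TX_j .$$

Let $\epsilon_1,\ldots,\epsilon_n$ be independent uniform signs, independent of the data, and fix $\alpha\in(0,1)$. Denote by $q_\alpha^*$ the $1-\alpha$ quantile of

$$\mathcal L\left(\frac{T(\epsilon_1X_1,\ldots,\epsilon_nX_n)}{\sqrt N\,\|\Sigma\|}\,\middle|\,X_1,\ldots,X_n\right). \tag{2}$$

Quantiles are defined by $F^{-1}(u)=\inf\{x:F(x)\ge u\}$. The test function $\phi$ is the indicator of the event $T(X_1,\ldots,X_n)/(\sqrt N\|\Sigma\|)>q_\alpha^*$. The factor $\|\Sigma\|$ cancels in this comparison, so $\phi$ depends only on the data.

## 3. Asymptotic properties

Limits are taken as $n\to\infty$. The dimensions, parameters and distributions may all depend on $n$, and $\Sigma\neq0$ throughout.

For $K\ge3$, call a random vector $Y\in\mathbb R^d$ *$K$-regular* if

$$\mathrm EY=0,\qquad \mathrm E(YY^T)=I_d,\qquad \mathrm E(a^TY)^4\le K\|a\|^4\quad\text{for all }a\in\mathbb R^d.$$

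A standard normal vector is $K$-regular for every $K\ge3$. Our model is

$$X_i=\mu+\Gamma Z_i,\qquad \Gamma\Gamma^T=\Sigma,\qquad Z_1,\ldots,Z_n\in\mathbb R^m\text{ iid and $K$-regular}, \tag{3}$$

where $K$ does not depend on $n$.

**Remark 1.** Wang and Xu (2019) assume that the coordinates of $Z_1$ have mean zero, variance one and fourth moment $3+\Delta$, and that their mixed moments factorize up to order eight. In that case

$$\mathrm E(a^TZ_1)^4=3\|a\|^4+\Delta\sum_la_l^4,$$

so (3) holds with $K=3+\max(\Delta,0)$. Hence the theorems below contain their Theorems 1–3, with the same numbering.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, with $\lambda_l=0$ for $l>p$. The spike condition of Wang and Xu (2019) requires a fixed $r\ge0$ and positive constants $\kappa_1,\ldots,\kappa_r$ with

$$\lambda_l/\|\Sigma\|\to\kappa_l\quad(l\le r),\qquad \lambda_{r+1}/\|\Sigma\|\to0. \tag{4}$$

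For independent standard normal variables $\xi_1,\ldots,\xi_{r+1}$, let $F^*$ be the distribution function of

$$\frac1{\sqrt2}\sum_{l=1}^r\kappa_l(\xi_l^2-1)+\Big(1-\sum_{l=1}^r\kappa_l^2\Big)^{1/2}\xi_{r+1}.$$

The first result concerns the statistic.

**Theorem 1.** *Assume (3) and (4).*

(i) *If $\mu^T\Sigma\mu=o(\|\Sigma\|^2/n)$, then*
$$\frac{T(X_1,\ldots,X_n)-N\|\mu\|^2}{\sqrt N\,\|\Sigma\|}\xrightarrow{\mathcal L}F^*.$$

(ii) *If $\|\Sigma\|^2/n=o(\mu^T\Sigma\mu)$, then*
$$\frac{T(X_1,\ldots,X_n)-N\|\mu\|^2}{(n-1)\sqrt{n\mu^T\Sigma\mu}}\xrightarrow{\mathcal L}N(0,1).$$

The main theorem concerns the critical value.

**Theorem 2.** *Assume (3) and (4).*

(i) *If $\|\mu\|^2=o(\|\Sigma\|)$, then $q_\alpha^*\xrightarrow{P}F^{*-1}(1-\alpha)$.*

(ii) *If $\|\Sigma\|=o(\|\mu\|^2)$, then $\|\Sigma\|q_\alpha^*/\|\mu\|^2$ tends in probability to the $1-\alpha$ quantile of $(\chi_1^2-1)/\sqrt2$.*

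These two results determine the power.

**Theorem 3.** *Assume (3) and (4), and let $\Phi$ be the standard normal distribution function.*

(i) *If $\mu^T\Sigma\mu=o(\|\Sigma\|^2/n)$, then*
$$\mathrm E\phi=1-F^*\Big(F^{*-1}(1-\alpha)-\sqrt N\,\frac{\|\mu\|^2}{\|\Sigma\|}\Big)+o(1).$$

(ii) *If $\|\Sigma\|^2/n=o(\mu^T\Sigma\mu)$, then*
$$\mathrm E\phi=\Phi\Big(\frac{\sqrt n\,\|\mu\|^2}{2\sqrt{\mu^T\Sigma\mu}}\Big)+o(1).$$

The proof also describes the randomization distribution without (4) and without any restriction on $\mu$. For a symmetric $d\times d$ matrix $A$ and $\xi\sim N(0,I_d)$, put

$$Q(A)=\frac{\xi^TA\xi-\operatorname{tr}A}{\sqrt2}.$$

**Corollary 1.** *Assume only (3), and let $M=\Sigma+\mu\mu^T$. Then*

$$\sup_x\Big|\Pr\big(N^{-1/2}T(\epsilon_1X_1,\ldots,\epsilon_nX_n)\le x\mid X_1,\ldots,X_n\big)-\Pr\big(Q(M)\le x\big)\Big|\xrightarrow P0.$$

*If in addition $\mu=0_p$, then $\mathrm E\phi\to\alpha$.*

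The last assertion is the one sample counterpart of the level result of Wang and Xu (2022).

## 4. Concluding Remark

Random signs center an observation without changing its second moment matrix $\Sigma+\mu\mu^T$, and independent signs produce uncorrelated copies of it. The limit law of a quadratic U-statistic of regular vectors depends only on second moments, so uncorrelated copies behave like independent samples. This is why the test needs no symmetry under (3). It also explains the two cases of Theorem 2, which correspond to the two summands of $\Sigma+\mu\mu^T$.

## Appendices

For random vectors $Y_1,\ldots,Y_n\in\mathbb R^d$ and a symmetric $d\times d$ matrix $A$, write

$$U(A;Y)=N^{-1/2}\sum_{j<i}Y_i^TAY_j .$$

If the $Y_i$ are iid and $K$-regular, the summands are centered and uncorrelated, so $\mathrm EU(A;Y)^2=\|A\|^2$.

The variable $Q(A)$ is linear in $A$. By rotation invariance it has the law of $\sum_l\lambda_l(A)(\xi_l^2-1)/\sqrt2$, where $\lambda_l(A)$ are the eigenvalues of $A$. Thus its law depends only on the nonzero eigenvalues, and $\mathrm EQ(A)^2=\|A\|^2$.

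We use the theorems of Lévy, Lyapunov and Slutsky. We also use Pólya's theorem, that weak convergence to a continuous distribution function is uniform.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *Let $n\ge2$ and let $Y_1,\ldots,Y_n\in\mathbb R^d$ be iid and $K$-regular. For every symmetric $d\times d$ matrix $A$,*

$$\big|\mathrm Ee^{\mathrm iU(A;Y)}-\mathrm Ee^{\mathrm iQ(A)}\big|\le\frac{K\|A\|^3+2\|A\|}{\sqrt n}.$$

**Proof of Lemma 1.** Take iid $N(0,I_d)$ vectors $G_1,\ldots,G_n$, independent of the $Y_i$. Replace $Y_k$ by $G_k$ for $k=1,\ldots,n$ in turn. Step $k$ changes the statistic from $V+Y_k^Tb$ to $V+G_k^Tb$, where $V$ collects the terms without the index $k$ and

$$b=N^{-1/2}AS,\qquad S=\sum_{j<k}G_j+\sum_{j>k}Y_j .$$

The pair $(V,b)$ is independent of $(Y_k,G_k)$. Condition on it and use $|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le|x|^3/6$. The terms of order at most two have the same expectation for $Y_k$ and $G_k$. By the Cauchy–Schwarz inequality, the conditional third absolute moments of $Y_k^Tb$ and $G_k^Tb$ are at most $\sqrt K\|b\|^3$. So the step changes $\mathrm Ee^{\mathrm iU}$ by at most $\sqrt K\,\mathrm E\|b\|^3/3$.

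The vector $S$ is a sum of $n-1$ independent $K$-regular vectors. Hence $\mathrm E(a^TS)^2=(n-1)\|a\|^2$ and

$$\mathrm E(a^TS)^4\le\big\{(n-1)K+3(n-1)(n-2)\big\}\|a\|^4\le K(n-1)^2\|a\|^4 .$$

Taking for $a$ the rows of $A$ gives $\mathrm E\|b\|^2=2\|A\|^2/n$ and $\mathrm Eb_l^4\le K(\mathrm Eb_l^2)^2$ for each coordinate $b_l$. Two more applications of the Cauchy–Schwarz inequality yield

$$\mathrm E\|b\|^4=\sum_{l,l'}\mathrm E(b_l^2b_{l'}^2)\le K\big(\mathrm E\|b\|^2\big)^2,\qquad \mathrm E\|b\|^3\le\sqrt K\,(2/n)^{3/2}\|A\|^3 .$$

Since $2^{3/2}<3$, the $n$ steps together cost at most $K\|A\|^3/\sqrt n$.

Finally, realize $Q(A)$ with $\xi=n^{-1/2}\sum_iG_i$. Expanding the quadratic form gives

$$Q(A)=\sqrt{1-1/n}\;U(A;G)+\frac1{\sqrt2\,n}\sum_{i=1}^n\big(G_i^TAG_i-\operatorname{tr}A\big).$$

The last term has second moment $\|A\|^2/n$. Therefore $\mathrm E|Q(A)-U(A;G)|\le\|A\|/n+\|A\|/\sqrt n\le 2\|A\|/\sqrt n$, and the lemma follows. $\square$

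**Lemma 2.** *Under (4), $Q(\Sigma)/\|\Sigma\|\xrightarrow{\mathcal L}F^*$. The function $F^*$ is continuous, and it is strictly increasing where $0<F^*<1$.*

**Proof of Lemma 2.** Put $\rho_l=\lambda_l/\|\Sigma\|$ and consider $\sum_l\rho_l(\xi_l^2-1)/\sqrt2$. The first $r$ terms converge by (4). The sum of the others is independent of them, its variance tends to $1-\sum_{l\le r}\kappa_l^2$, and $\sum_{l>r}\rho_l^3\le\rho_{r+1}\to0$. By Lyapunov's theorem it has a centered normal limit with that variance. If the limiting variance is zero, it tends to zero in $L^2$.

The limit $F^*$ has a density. This density is positive on $\mathbb R$ if $\sum_l\kappa_l^2<1$. Otherwise it is positive to the right of $-\sum_l\kappa_l/\sqrt2$ and zero to the left. $\square$

**Proof of Theorem 1.** Define

$$\delta=\frac{\|\mu\|^2}{\|\Sigma\|},\qquad v=\frac{\sqrt{2(n-1)\mu^T\Sigma\mu}}{\|\Sigma\|},\qquad U_0=U\Big(\frac{\Gamma^T\Gamma}{\|\Sigma\|};Z\Big),\qquad H=\frac{\sum_i\mu^T\Gamma Z_i}{\sqrt{n\mu^T\Sigma\mu}},$$

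with $H=0$ if $v=0$. Then $\mathrm EU_0^2=1$, $\mathrm EH^2\le1$ and

$$\frac{T(X_1,\ldots,X_n)}{\sqrt N\,\|\Sigma\|}=U_0+vH+\sqrt N\,\delta. \tag{A.1}$$

The matrices $\Gamma^T\Gamma$ and $\Sigma$ have the same nonzero eigenvalues. So Lemma 1 with $A=t\Gamma^T\Gamma/\|\Sigma\|$, $t\in\mathbb R$, and Lemma 2 give $U_0\xrightarrow{\mathcal L}F^*$.

In case (i), $v\to0$ and the standardized statistic is $U_0+vH$. In case (ii), $v\to\infty$ and the standardized statistic is $H+U_0/v$. Here $H\xrightarrow{\mathcal L}N(0,1)$ by Lyapunov's theorem, because the fourth moments of its summands add up to at most $K/n$. Slutsky's theorem finishes both cases. $\square$

## Appendix B. Proof of Theorem 2

The next proposition is the key step. Recall that $M=\Sigma+\mu\mu^T$.

**Proposition 1.** *Assume (3). Let $c_n>0$ satisfy $\|M\|=O(c_n)$ and $Q(M)/c_n\xrightarrow{\mathcal L}F$. Put*

$$R=\frac{T(\epsilon_1X_1,\ldots,\epsilon_nX_n)}{\sqrt N\,c_n},\qquad\hat F(x)=\Pr(R\le x\mid X_1,\ldots,X_n).$$

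*Then $\hat F(x)\xrightarrow PF(x)$ at every continuity point $x$ of $F$.*

**Proof of Proposition 1.** Let $R'$ be defined like $R$, from the same data and a second independent set of signs $\epsilon_1',\ldots,\epsilon_n'$. Put

$$L=(\mu,\Gamma),\qquad \tilde Z_i=\begin{pmatrix}1\\Z_i\end{pmatrix},\qquad Y_i=\begin{pmatrix}\epsilon_i\tilde Z_i\\\epsilon_i'\tilde Z_i\end{pmatrix}.$$

Then $X_i=L\tilde Z_i$, $LL^T=M$ and $\mathrm E(\tilde Z_i\tilde Z_i^T)=I_{m+1}$. The $Y_i$ are iid and centered. Their covariance matrix is $I_{2m+2}$, because $\mathrm E(\epsilon_i\epsilon_i')=0$.

Split $a\in\mathbb R^{2m+2}$ into blocks $a_1,\ldots,a_4$ matching the four blocks $\epsilon_i,\ \epsilon_iZ_i,\ \epsilon_i',\ \epsilon_i'Z_i$ of $Y_i$. Minkowski's inequality gives

$$\{\mathrm E(a^TY_i)^4\}^{1/4}\le K^{1/4}\sum_{l=1}^4\|a_l\|\le2K^{1/4}\|a\|.$$

Thus $Y_i$ is $16K$-regular.

Let $B=L^TL/c_n$. It has the same nonzero eigenvalues as $M/c_n$, so $\|B\|=O(1)$ and $Q(B)\xrightarrow{\mathcal L}F$. For all real $s$ and $t$ we have the identity

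$$sR+tR'=U\left(\begin{pmatrix}sB&0\\0&tB\end{pmatrix};Y\right).$$

For a block diagonal matrix, $Q$ is the sum of two independent forms, one for each block. Lemma 1 therefore gives, for fixed $s$ and $t$,

$$\mathrm Ee^{\mathrm i(sR+tR')}=\mathrm Ee^{\mathrm isQ(B)}\,\mathrm Ee^{\mathrm itQ(B)}+O(n^{-1/2}).$$

By Lévy's continuity theorem, $(R,R')$ converges in law to a pair of independent variables with distribution $F$. Given the data, $R$ and $R'$ are iid. Hence, as in Hoeffding (1952),

$$\mathrm E\hat F(x)=\Pr(R\le x)\to F(x),\qquad\mathrm E\hat F(x)^2=\Pr(R\le x,\,R'\le x)\to F(x)^2 .$$

It follows that $\mathrm E\{\hat F(x)-F(x)\}^2\to0$. $\square$

**Proof of Theorem 2.** We have $Q(M)=Q(\Sigma)+Q(\mu\mu^T)$, and the two terms have $L^2$ norms $\|\Sigma\|$ and $\|\mu\|^2$.

In case (i), take $c_n=\|\Sigma\|$. The second term is $o_P(c_n)$, so Proposition 1 applies with $F=F^*$ by Lemma 2.

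In case (ii), take $c_n=\|\mu\|^2$. The first term is $o_P(c_n)$, and $Q(\mu\mu^T)/c_n$ has exactly the law of $(\chi_1^2-1)/\sqrt2$. So Proposition 1 applies with this law as $F$.

In both cases $F$ is continuous, and $q=F^{-1}(1-\alpha)$ satisfies $F(q-\eta)<1-\alpha<F(q+\eta)$ for every $\eta>0$. With probability tending to one, $\hat F$ satisfies the same two inequalities. On that event $\hat F^{-1}(1-\alpha)=\|\Sigma\|q_\alpha^*/c_n$ is within $\eta$ of $q$. $\square$

## Appendix C. Proof of Theorem 3

**Proof of Theorem 3.** By (A.1),

$$\mathrm E\phi=\Pr\big(U_0+vH-q_\alpha^*>-\sqrt N\delta\big). \tag{C.1}$$

The law (2) puts mass at least $\min(\alpha,1-\alpha)$ on each of the two closed half-lines with endpoint $q_\alpha^*$. Its second moment is therefore at least $\min(\alpha,1-\alpha)\,q_\alpha^{*2}$. The expectation of that second moment is

$$\frac{\mathrm E(X_1^TX_2)^2}{\|\Sigma\|^2}=\frac{\|M\|^2}{\|\Sigma\|^2}\le(1+\delta)^2 .$$

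Hence $q_\alpha^*=O_P(1+\delta)$. By passing to subsequences, we may assume that either $\delta\to0$ or $\inf_n\delta>0$.

Suppose $\delta\to0$. In case (i), Theorems 1 and 2 give

$$U_0+vH-q_\alpha^*+F^{*-1}(1-\alpha)\xrightarrow{\mathcal L}F^*.$$

In case (ii), $H+(U_0-q_\alpha^*)/v\xrightarrow{\mathcal L}N(0,1)$, and $\sqrt N\delta/v$ equals the argument of $\Phi$ in the statement. Both formulas now follow from (C.1) and Pólya's theorem.

Suppose $\inf_n\delta>0$. Since $\mu^T\Sigma\mu\le\|\Sigma\|\|\mu\|^2$, we have $v^2\le2(n-1)\delta$. Thus

$$U_0+vH-q_\alpha^*=O_P\big(1+\sqrt{n\delta}+\delta\big)=o_P(\sqrt N\delta),$$

and $\mathrm E\phi\to1$. The right hand sides in the theorem also tend to one, because $\sqrt N\delta\to\infty$ and, in case (ii), $\sqrt N\delta/v\ge\sqrt{n\delta}/2\to\infty$. $\square$

## Appendix D. Proof of Corollary 1

**Proof of Corollary 1.** Take $c_n=\|M\|$. The variables $Q(M)/c_n$ have mean zero and variance one, so they are tight. It suffices to argue along a subsequence on which they converge in law to some $F$.

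Let $\rho_l$ now denote the eigenvalues of $M/c_n$, so that $\sum_l\rho_l^2=1$. Then

$$\big|\mathrm Ee^{\mathrm itQ(M)/c_n}\big|=\prod_l(1+2t^2\rho_l^2)^{-1/4}\le(1+2t^2)^{-1/4}.$$

The characteristic function of $F$ therefore vanishes at infinity, so $F$ has no atoms. Proposition 1 on a finite grid, together with monotonicity, gives $\sup_x|\hat F(x)-F(x)|\xrightarrow P0$. Pólya's theorem applied to $Q(M)/c_n$ now proves the first assertion.

If $\mu=0_p$, then $M=\Sigma$, and Lemma 1 gives $U_0\xrightarrow{\mathcal L}F$. By the definition of a quantile,

$$\{\hat F(U_0-)>1-\alpha\}\subseteq\{\phi=1\}\subseteq\{\hat F(U_0)\ge1-\alpha\}.$$

Both $\hat F(U_0-)$ and $\hat F(U_0)$ equal $F(U_0)+o_P(1)$, which converges in law to the uniform distribution on $(0,1)$. Hence $\mathrm E\phi\to\alpha$. $\square$

## References

Bai, Z., Saranadasa, H., 1996. Effect of high dimension: by an example of a two sample problem. Statistica Sinica 6, 311–329.

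Chatterjee, S., 2006. A generalization of the Lindeberg principle. The Annals of Probability 34, 2061–2076.

Chen, S.X., Qin, Y.L., 2010. A two-sample test for high-dimensional data with applications to gene-set testing. The Annals of Statistics 38, 808–835.

Feng, L., Wang, H., 2026. High-dimensional two-sample test for elliptical symmetry distribution. arXiv:2605.03265.

Hoeffding, W., 1952. The large-sample power of tests based on permutations of observations. The Annals of Mathematical Statistics 23, 169–192.

Huang, K.H., Liu, X., Duncan, A.B., Gandy, A., 2023. A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. arXiv:2302.05686.

Katayama, S., Kano, Y., Srivastava, M.S., 2013. Asymptotic distributions of some test criteria for the mean vector with fewer observations than the dimension. Journal of Multivariate Analysis 116, 410–421.

Lehmann, E.L., Romano, J.P., 2005. Testing Statistical Hypotheses. 3rd ed., Springer, New York.

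Lindeberg, J.W., 1922. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. Mathematische Zeitschrift 15, 211–225.

Rotar', V.I., 1979. Limit theorems for polylinear forms. Journal of Multivariate Analysis 9, 511–530.

Wang, R., Xu, W., 2022. An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. Biometrika 109, 1117–1132.

Wang, R., Xu, X., 2019. A feasible high dimensional randomization test for the mean vector. Journal of Statistical Planning and Inference 199, 160–178.

Xu, M., Zhang, D., Wu, W.B., 2014. $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.

Zhao, P., Feng, L., 2026. Note on high dimensional spatial-sign test for one sample problem. arXiv:2601.08736.
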